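# Global Regret Bounds for Riemannian Online Gradient Descent with Linear Losses on Compact Matrix Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Riemannian online gradient descent (R-OGD) rest on geodesic convexity, which only constant functions have on an entire compact connected manifold. We prove bounds that compete with every point of the manifold. They hold for linear losses on Grassmann manifolds, Stiefel manifolds, rotation groups and all other real flag manifolds. The losses are fixed in advance, the horizon $T$ is known, and the bounds are in expectation.

For principal component analysis and rotation learning with one bounded sample per round, unmodified R-OGD is minimax optimal up to logarithmic factors when its starting point and step sizes are drawn from explicit distributions. For general bounded linear losses, a small heavy-tailed perturbation gives regret $\tilde{\mathcal O}(\sqrt T+\varepsilon T)$ with any smooth retraction and adaptively chosen gradient errors of size $\varepsilon$. On Grassmann manifolds and rotation groups we also obtain regret $\tilde{\mathcal O}(\sqrt T)$ with two-point bandit feedback and $\tilde{\mathcal O}(T^{2/3})$ with one-point feedback. The constants are polynomial in the dimension for the three matrix families. The main new tool is a Jensen-type inequality for the product of two Cauchy variables, which stays valid when its center is moved adversarially.

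**Keywords:** Online optimization, Riemannian manifolds, Nonconvex optimization, Retractions, Bandit feedback

## 1. Introduction

We consider online optimization over a compact Riemannian manifold $\mathcal M$. In round $t=1,\dots,T$, a learner chooses $x_t\in\mathcal M$, pays $\mathbf f_t(x_t)$, and observes a gradient or one or two values of $\mathbf f_t$. Its *regret* is

$$\mathsf{Reg}(T)=\sum_{t=1}^T\mathbf f_t(x_t)-\min_{x\in\mathcal M}\sum_{t=1}^T\mathbf f_t(x).$$

The basic method is R-OGD, $x_{t+1}=\exp_{x_t}(-\alpha_t\nabla\mathbf f_t(x_t))$. It stores a single point of $\mathcal M$ and needs no convex relaxation.

Wang et al. (2023) analyzed R-OGD and two bandit variants for geodesically convex (g-convex) losses. When the curvature can be positive, their theory confines the learner and the comparator to a g-convex set of limited diameter. Their experiments on principal component analysis (PCA) nevertheless showed sublinear regret on the whole Grassmann manifold. They also left the use of retractions to future work. This suggests the following question: can these methods compete with the entire manifold in the worst case, whichever retraction they use?

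For the standard losses on the standard compact manifolds, the answer is yes after suitable randomization. The exact gradient flows of these losses are induced by matrices, so they can be studied through matrix products. A geodesic step, a retraction step or a step along an inexact gradient is only close to such a map, and the growth of a matrix product can collapse under very small errors. Our main task is to overcome this instability.

**Contribution.** All our upper bounds concern expected regret, a known horizon, and an oblivious sequence of the linear losses defined in Section 2.

- With one bounded sample per round, R-OGD with a random start and random step sizes has regret $\mathcal O(\sqrt{kT\log(2n/k)}\log T)$ for rank-$k$ PCA in $\mathbb R^n$ and $\mathcal O(\sqrt{nT}\log T)$ for learning rotations. A round costs $\mathcal O(nk)$ and $\mathcal O(n^2)$ operations, respectively (Theorem 4). On these two manifolds, every larger finite-dimensional invariant space of smooth losses contains a loss with a spurious local minimum (Proposition 5).
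- On every real flag manifold, R-OGD followed by a heavy-tailed random isometry has regret $\tilde{\mathcal O}(\sqrt T+\varepsilon T)$. This holds for any smooth retraction and for adaptive gradient errors bounded by a known $\varepsilon$ (Theorem 9).
- On Grassmann manifolds and rotation groups, we derive global bounds for one-point and two-point bandit feedback without storing a relaxation (Theorem 10).

**Related Work.** Convex relaxations attain the minimax regret $\Theta(\sqrt{kT})$ for PCA with $k\le n/2$ (Nie et al., 2016) and $\Theta(\sqrt{nT})$ for rotations (Hazan et al., 2016). They maintain and decompose an $n\times n$ matrix. Allen-Zhu and Li (2017) reduced the running time for $k=1$. Arora (2009) proposed a geodesic update for rotations, but every deterministic algorithm for that problem has linear regret (Hazan et al., 2016).

Garber (2019, 2023) proved guarantees for Oja's update on semi-random and on commuting data, and asked about arbitrary data. Zheng (2026) showed that a fixed deterministic step size gives linear regret.

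The closest work is the preprint *Nearly Optimal Online PCA with Linear Memory* (2026). It achieves nearly optimal regret for oblivious PCA with linear memory and one matrix-vector product per round, and it extends to rank $k$. We therefore claim no novelty for the existence of such a PCA algorithm, or for the averaging over step sizes in Lemma 11. To our knowledge, the guarantees below for the exponential map, general retractions, adaptive errors, and Stiefel manifolds and rotation groups are new.

Several ingredients are classical.

- Gradient flows on real flag manifolds were studied by Duistermaat et al. (1983).
- Balzano (2022) observed that geodesic steps and Oja steps follow the same curve for rank-one data.
- Lemma 11 is a version of the complex interpolation behind the multivariate Golden–Thompson inequality (Sutter et al., 2017). Arcsine-distributed inverse step sizes appear, for another purpose, in Altschuler and Parrilo (2024).
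- The instability of matrix products is familiar from Bochi (2002), and exact Cauchy averaging from Lloyd (1969).
- Random perturbations are used to escape saddles of a fixed objective on manifolds (Criscitiello and Boumal, 2019).

Table 1 compares the dependence on the horizon.

| Feedback and update | Wang et al. (2023): g-convex losses, g-convex subset | This paper: linear losses, whole manifold |
|---|---|---|
| Gradient, exponential map | $\mathcal O(\sqrt T)$ | $\tilde{\mathcal O}(\sqrt T)$ |
| $\varepsilon$-inexact gradient, any smooth retraction | – | $\tilde{\mathcal O}(\sqrt T+\varepsilon T)$ |
| Two-point bandit | $\mathcal O(\sqrt T)$ | $\tilde{\mathcal O}(\sqrt T)$ |
| One-point bandit | $\mathcal O(T^{3/4})$ | $\tilde{\mathcal O}(T^{2/3})$ |

*Table 1: The two columns concern different loss classes. Our algorithms are randomized, and our bandit bounds are for Grassmann manifolds and rotation groups.*

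## 2. Preliminaries

We write $|\cdot|$ for Euclidean and Riemannian norms and $\|\cdot\|$ for operator norms. Throughout, $T\ge2$. In theorems and proofs, $\mathcal O$ hides universal constants and $\tilde{\mathcal O}$ also hides powers of $\log(nT)$.

**Manifolds and losses.** Let $W$ be a Euclidean space. Its projective space $\mathbb P(W)$ carries the round metric, and we represent its points by unit vectors.

**Assumption 1** *The manifold $\mathcal M\subset\mathbb P(W)$ is a positive-dimensional orbit of a compact connected group $K\subset SO(W)$, with the induced metric. We are given a linear space $\mathcal H$ of symmetric operators on $W$ such that $e^H\mathcal M=\mathcal M$ for all $H\in\mathcal H$.*

We call $\mathbf f(x)=-\frac12\langle x,Hx\rangle$, with $H\in\mathcal H$, a *linear loss*, since it is linear in $xx^\top$. Additive constants do not affect regret and are ignored.

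**Assumption 2** *The losses $\mathbf f_1,\dots,\mathbf f_T$ are linear losses, with operators $H_1,\dots,H_T$ fixed before the learner draws its randomness.*

On $\mathbb P(W)$, the flow of $-\nabla\mathbf f$ is $\Phi^s(x)=e^{sH}x/|e^{sH}x|$. It preserves $\mathcal M$, so it is also the negative gradient flow on $\mathcal M$. Differentiation gives

$$\log|e^{\eta H}x|=-2\int_0^\eta\mathbf f(\Phi^s x)\,ds.\tag{1}$$

**Examples.** We refer to Edelman et al. (1998) for the geometry of the matrix manifolds.

*Grassmann manifolds.* For $1\le k<n$, embed $\mathrm{Gr}(k,n)$ in $\mathbb P(\wedge^k\mathbb R^n)$ by taking the wedge product of the columns of an orthonormal basis $X$. The induced metric is $\mathrm{tr}(U^\top V)$. The action of $e^{sA}$, for symmetric $A$, gives the PCA loss

$$\mathbf f(X)=-\tfrac12\mathrm{tr}(X^\top AX),\qquad-\nabla\mathbf f(X)=(I-XX^\top)AX.$$

*Stiefel manifolds and rotation groups.* Let $Y$ be an $n\times k$ matrix with orthonormal columns. Thus $Y\in\mathrm{St}(k,n)$ if $k<n$, and we require $Y\in SO(n)$ if $k=n$. Identify $Y$ with the column span of $\binom YI$ in $\mathrm{Gr}(k,n+k)$. The induced metric is half the canonical metric. These subspaces are isotropic for the quadratic form of signature $(n,k)$. That form is preserved by $e^{sA}$ when $A=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$. We obtain

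$$\mathbf f(Y)=-\tfrac12\mathrm{tr}(B^\top Y),\qquad-\nabla\mathbf f(Y)=B-YB^\top Y.$$

*Real flag manifolds.* Let $G$ be a connected semisimple Lie group with finite center and Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. For a proper parabolic subgroup $P$, identify $G/P$ with the set of conjugates of the Lie algebra of $P$, inside a Grassmann manifold of $\mathfrak g$. The maximal compact subgroup acts transitively on this set, and $\mathfrak p$ acts on $\mathfrak g$ by symmetric operators. Hence Assumption 1 holds with $\mathcal H$ induced by $\mathfrak p$.

**Geometric constants.** Let $\lambda\ge1$ bound the differential of $\exp_x$ on the unit ball. Let $\Gamma\ge1$ be such that, for $x$ uniform on $\mathcal M$,

$$\mathbb E\log|Mx|\ge\max_{y\in\mathcal M}\log|My|-\Gamma\tag{2}$$

whenever $M$ is a finite product of operators $e^H$ with $H\in\mathcal H$.

Fix $o\in\mathcal M$ and choose measurably $\kappa_x\in K$ with $\kappa_xo=x$. A *sweep* is a map

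$$\chi_x(\theta)=\kappa_x\,\rho_1(\theta_1)\cdots\rho_J(\theta_J)\,o,\qquad\theta\in\mathbb R^J.$$

Here each $\rho_j$ is a $2\pi$-periodic one-parameter subgroup of $K$, so it is the flow of a Killing field. The entries of $\rho_j$ are trigonometric polynomials, and $q\ge1$ denotes a bound on their degrees. We require a constant $c_0\ge1$ such that, for all $x,y\in\mathcal M$,

$$y=\chi_x(\theta)\quad\text{for some }\theta\text{ with }\max_j|\theta_j|\le c_0\,d(x,y).\tag{3}$$

**Lemma 3** *Under Assumption 1, a sweep and finite constants $\lambda,\Gamma$ exist. On $\mathrm{Gr}(k,n)$, $\mathrm{St}(k,n)$ and $SO(n)$, with the losses above, one can take*

$$J\le nk,\qquad q=1,\qquad c_0=3,\qquad\lambda=1,$$

*and a sweep costs $\mathcal O(nk^2)$ operations and $\mathcal O(nk)$ memory. One can take $\Gamma=\frac k2\log(10n/k)$ on $\mathrm{Gr}(k,n)$ and $\Gamma=k\log4$ on the other two.*

The proof is in Appendix A.

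**Two distributions.** For $\eta_0>0$, let $\mathcal A(\eta_0)$ be the law of $\eta_0/\sin\vartheta$, where $\vartheta$ is uniform on $(0,\pi/2)$. A *double Cauchy* variable is the product of two independent standard Cauchy variables.

## 3. Global Regret with Full Information Feedback

This section treats the unmodified geodesic update on two problems.

- **Online PCA:** $\mathcal M=\mathrm{Gr}(k,n)$ and $\mathbf f_t(X)=\frac12|a_t-XX^\top a_t|^2$, with $|a_t|\le1$.
- **Learning rotations:** $\mathcal M=SO(n)$ and $\mathbf f_t(Y)=\frac14|Ya_t-b_t|^2$, with $|a_t|,|b_t|\le1$.

Up to constants, these are the linear losses with $A=a_ta_t^\top$ and $B=b_ta_t^\top$.

### 3.1 R-OGD with Random Step Sizes

> **Algorithm 1: R-OGD with a random schedule**
>
> **Input:** horizon $T$, parameter $\eta_0$.
>
> Draw independently $\eta\sim\mathcal A(\eta_0)$, a uniform point $x_1$, and double Cauchy variables $\zeta_1,\dots,\zeta_T$. Set $\alpha_t=\eta+\eta^2\zeta_t$.
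>
> **For** $t=1,\dots,T$: play $x_t$ and set $x_{t+1}=\exp_{x_t}(-\alpha_t\nabla\mathbf f_t(x_t))$.

This is the R-OGD of Wang et al. (2023) with feasible set $\mathcal M$. The schedule is independent of the data, and a step size is occasionally negative. Each update is one plane rotation, which costs $\mathcal O(nk)$ operations for PCA and $\mathcal O(n^2)$ for rotations.

### 3.2 Regret Upper Bounds

**Theorem 4** *Suppose the data are fixed in advance, and take $\eta_0=\sqrt{\Gamma/T}/\log T$ with $\Gamma$ from Lemma 3. Then Algorithm 1 satisfies*

$$\mathbb E[\mathsf{Reg}(T)]=\begin{cases}\mathcal O\big(\sqrt{kT\log(2n/k)}\,\log T\big)&\text{for online PCA},\\[2pt]\mathcal O\big(\sqrt{nT}\,\log T\big)&\text{for learning rotations}.\end{cases}$$

The proof is in Appendix C. Every algorithm has worst-case regret $\Omega(\sqrt{kT})$ for PCA when $k\le n/2$ and $T\ge k$ (Nie et al., 2016), and $\Omega(\sqrt{nT})$ for rotations when $T>n$ (Hazan et al., 2016). In these ranges both bounds are optimal up to logarithmic factors. The expectation includes the draw of $\eta$, and we make no claim for an individual value of $\eta$.

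### 3.3 Maximality of the Loss Class

On these two manifolds, any symmetric enlargement of the space of linear losses creates traps for gradient descent. The symmetries we mean are $X\mapsto PX$ on $\mathrm{Gr}(k,n)$ and $Y\mapsto PYQ$ on $SO(n)$, where $P,Q\in O(n)$ and $\det P=\det Q$.

**Proposition 5** *Let $\mathcal M$ be $\mathrm{Gr}(k,n)$ or $SO(n)$, and let $\mathcal F$ be the span of the linear losses and the constants. Let $\mathcal V\supsetneq\mathcal F$ be a finite-dimensional space of smooth functions that is invariant under the symmetries. Then some function in $\mathcal V$ has a nondegenerate local minimum that is not global.*

The proof, in Appendix E, is in the spirit of Kuiper's (1970) work on tight immersions. If such a loss is repeated in every round, R-OGD with a uniform start and small positive steps stays near the spurious minimum with positive probability. Its expected regret is then linear.

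## 4. Global Regret with Retractions and Inexact Gradients

We now allow every manifold in Assumption 1, losses of any rank, and approximate updates.

### 4.1 Perturbed Riemannian Gradient Algorithm

Call a function *$L$-regular* if $|\nabla\mathbf f|\le L$ and $\|\nabla^2\mathbf f\|\le L$ on $\mathcal M$.

**Assumption 6** *The update map $R$ satisfies $d(R_x(v),\exp_x(v))\le\beta|v|^2$ for all $x$ and all $|v|\le1$.*

By compactness, this holds for every smooth retraction. The exponential map has $\beta=0$.

**Assumption 7** *Each $\mathbf f_t$ is $L$-regular. The learner receives $\mathbf g_t\in T_{x_t}\mathcal M$ with $|\mathbf g_t-\nabla\mathbf f_t(x_t)|\le\varepsilon\le L$. The error may depend on the whole loss sequence and on all randomness drawn so far, including the step size.*

> **Algorithm 2: Perturbed R-OGD**
>
> **Input:** horizon $T$, update map $R$, parameters $\eta_0,L,\beta,\varepsilon$.
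>
> Draw independently $\eta\sim\mathcal A(\eta_0)$ and a uniform point $x_1$. Set
> $$\alpha=\min\{\eta,1/(2L)\},\qquad\delta=c_0(\lambda+4\beta)(\alpha\varepsilon+\alpha^2L^2).$$
>
> **For** $t=1,\dots,T$: play $x_t$ and receive $\mathbf g_t$. Draw a fresh vector $\zeta_t$ of $J$ independent double Cauchy variables, and set
> $$\tilde x_{t+1}=R_{x_t}(-\alpha\mathbf g_t),\qquad x_{t+1}=\chi_{\tilde x_{t+1}}(\delta\zeta_t).$$

The random sweep occupies the place that projection has in the convex theory.

### 4.2 Challenge from Instability

In convex analysis, a gradient error of size $\varepsilon$ costs order $\varepsilon$ per round. Without the sweep, this is false here.

**Example 1** Take PCA on $\mathrm{Gr}(1,2)$, with $a_t=e_1$ in the first third of the rounds and $a_t=e_2$ afterwards. Run R-OGD from a uniform start with any constant step size in $[T^{-2/3},1]$, random or not. Let the oracle round to zero every gradient of norm at most $\varepsilon=\exp(-T^{1/4})$.

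In the first phase, the angle $\varphi$ to $e_1$ follows $\varphi\mapsto\varphi-\alpha\sin\varphi\cos\varphi$. With probability $1-o(1)$ it starts below $\pi/2-1/T$. It then reaches the region near zero where $\sin\varphi\cos\varphi\le\varepsilon$ within $\mathcal O(\alpha^{-1}\log(T/\varepsilon))=o(T)$ rounds. Both losses have gradient norm $\sin\varphi\cos\varphi$, so the iterate never moves again. The expected regret is at least $T/6-o(T)$. ■

By (1), the future gain of the exact flow from $x$ is measured by a potential $\log|Mx|$, where $M$ is a product of matrix exponentials. These potentials have no uniform Lipschitz bound. Along a circle, one may look like $\log|\sin(\theta-h)|$ with $h$ very small. An error $\delta\ll h$ then costs about $\delta/h$. Centered noise supported in $(-h,h)$ only adds to this cost, by concavity. We need a perturbation that compensates at all scales $h$ at once.

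### 4.3 A Stable Jensen Inequality

Define the increasing function $\ell(\delta)=\delta\big(1+\log(1+1/\delta)\big)$.

**Lemma 8** *Let $\delta>0$.*

*(i) If $p$ is a positive trigonometric polynomial of degree at most $d$ and $\zeta$ is double Cauchy, then*
$$\mathbb E\log p(\delta\zeta)\ge\max_{|\theta|\le\delta}\log p(\theta)-2d\,\ell(\delta).$$

*(ii) Let $\zeta$ have $J$ independent double Cauchy coordinates. For every invertible operator $M$ on $W$ and all $x,y\in\mathcal M$ with $c_0d(x,y)\le\delta$,*
$$\mathbb E\log|M\chi_x(\delta\zeta)|\ge\log|My|-2qJ\,\ell(\delta).$$

The proof is in Appendix B. Part (ii) says that a perturbed point is, on average, almost as good as the best point near it. The cost is independent of $M$ and nearly linear in $\delta$. The learner needs to know neither $M$ nor the direction of its error.

### 4.4 Regret Bound

**Theorem 9** *Suppose Assumptions 1, 2, 6 and 7 hold. Put*
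$$m=c_0qJ(\lambda+4\beta),\qquad\eta_0=\frac1{L\log(mT)}\sqrt{\frac\Gamma{mT}}.$$
*Then Algorithm 2 satisfies*
$$\mathbb E[\mathsf{Reg}(T)]=\mathcal O\Big(\big(L\sqrt{m\Gamma T}+m\varepsilon T\big)\log(mT)\Big).$$
*On $\mathrm{Gr}(k,n)$, $\mathrm{St}(k,n)$ and $SO(n)$, one has $m\le3nk(1+4\beta)$ and $\Gamma=\mathcal O(k\log(2n/k))$.*

The proof is in Appendix C. A term linear in $\varepsilon T$ is unavoidable, because the oracle can hide a repeated loss whose gradients have norm at most $\varepsilon$.

The theorem also covers nonlinear losses that are close to linear ones. Suppose the true losses $\tilde{\mathbf f}_t$, possibly adaptive, satisfy $|\nabla\tilde{\mathbf f}_t-\nabla\mathbf f_t|\le\varepsilon$ everywhere for a sequence $\mathbf f_t$ as in the theorem. Their gradients satisfy Assumption 7. Their regret exceeds that for $\mathbf f_t$ by at most $\varepsilon T\operatorname{diam}\mathcal M\le\pi m\varepsilon T$, so the same bound holds.

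## 5. Global Regret with Bandit Feedback

In this section, $\mathcal M$ is $\mathrm{Gr}(k,n)$, or $SO(n)$ with $k=n$. The matrices $A_t$ or $B_t$ have Frobenius norm at most one and arbitrary rank. With two-point feedback, the learner pays the average of its two losses.

### 5.1 Riemannian Bandit Algorithm

For tangent vectors with $|v|\le1/2$, define an odd map $\psi$. On $\mathrm{Gr}(k,n)$, it applies $\sigma\mapsto\frac12\arcsin(2\sigma)$ to the singular values of $v$. On $SO(n)$, it sends $Y\Omega$ to $Y\operatorname{arsinh}\Omega$, for skew-symmetric $\Omega$. Then $|\psi(v)|\le2|v|$, and every linear loss satisfies

$$\mathbf f(\exp_y\psi(v))-\mathbf f(\exp_y(-\psi(v)))=2\langle\nabla\mathbf f(y),v\rangle.\tag{4}$$

On $\mathrm{Gr}(k,n)$, this follows because $\exp_X(U\Sigma V^\top)$ is spanned by $XV\cos\Sigma+U\sin\Sigma$. On $SO(n)$, it follows from $e^\Omega-e^{-\Omega}=2\sinh\Omega$.

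Set $\Lambda=C_0\sqrt{\log T}$ and $L=\Lambda\sqrt{nk}$, where $C_0$ is a sufficiently large universal constant.

> **Algorithm 3: Perturbed Riemannian bandit algorithm**
>
> **Input:** horizon $T$, radius $r\le1/(2L)$.
>
> Run Algorithm 2 with $R=\exp$, $\varepsilon=0$ and the tuning of Theorem 9. Call its iterates $y_t$, and supply $\mathbf g_t$ as follows.
>
> 1. Draw a standard Gaussian $v_t\in T_{y_t}\mathcal M$, and replace it by $0$ if $|v_t|>L$. Set $x_t^\pm=\exp_{y_t}(\pm\psi(rv_t))$.
> 2. *One-point feedback:* play $x_t^+$ and set $h_t=\mathbf f_t(x_t^+)/\sqrt k$. *Two-point feedback:* play both points, and let $h_t$ be $(\mathbf f_t(x_t^+)-\mathbf f_t(x_t^-))/(2r\Lambda)$ clipped to $[-1,1]$.
> 3. Set $\mathbf g_t=\pm v_t$ with probabilities $(1\pm h_t)/2$.

### 5.2 Regret Bounds

**Theorem 10** *In the setting of this section and under Assumption 2, Algorithm 3 uses $\mathcal O(nk)$ memory and satisfies the following.*

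*(i) With two-point feedback and $r=1/(2L\sqrt T)$,*
$$\mathbb E[\mathsf{Reg}(T)]=\tilde{\mathcal O}\big(nk^{3/2}\sqrt T\big).$$

*(ii) With one-point feedback and $r=\min\{(k^2/T)^{1/6},1/(2L)\}$,*
$$\mathbb E[\mathsf{Reg}(T)]=\tilde{\mathcal O}\big(nk^{5/3}T^{2/3}+n^{3/2}k^{5/2}\sqrt T\big).$$

The proof is in Appendix D. On $SO(n)$, and on $\mathrm{Gr}(k,n)$ with $k\le n/2$, bound (i) has order $\dim\mathcal M\cdot\operatorname{diam}\mathcal M\cdot\sqrt T$ up to logarithms. This is the form of the two-point bound of Wang et al. (2023) for g-convex losses. Bound (ii) is not minimax optimal: for $k=1$, methods that store an $n\times n$ matrix attain a $\sqrt T$ rate up to logarithms (Kotłowski and Neu, 2019; Blanchard et al., 2026).

## 6. Conclusion

For oblivious linear losses on real flag manifolds, randomized Riemannian gradient descent competes in expectation with the entire manifold. A double Cauchy perturbation makes this guarantee stable, so it survives retractions and adaptive gradient errors. On Grassmann manifolds and rotation groups it also extends to bandit feedback.

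We do not know whether the dimension factor $m$ in Theorem 9 is necessary. We also do not know whether Gaussian perturbations could give the same regret by a different argument.

## Appendix A. Proof of Lemma 3

We use the following factorization. A positive trigonometric polynomial of degree at most $d$ is the modulus of a polynomial of degree at most $2d$ in $e^{i\theta}$. Reflecting roots in the unit circle gives

$$p(\theta)=c\prod_{j=1}^{2d}|1-w_je^{i\theta}|,\qquad c>0,\quad|w_j|<1.\tag{5}$$

In particular, the mean of $\log p$ over a period is $\log c\ge\max\log p-2d\log2$.

### A.1 General Manifolds

Compactness gives a finite $\lambda$. Every element of the Lie algebra of $K$ is tangent to a maximal torus, so the Lie algebra has a basis of generators of circle subgroups. The product of these subgroups is a local diffeomorphism at zero, and hence covers a neighborhood of the identity. Since $K$ is compact and connected, finitely many repetitions of the product cover $K$.

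The resulting map $\chi_o$ is onto and is a submersion at zero. The submersion property gives (3) for nearby points. Periodicity gives it for the remaining points after increasing $c_0$.

Let $x$ be uniform on $\mathcal M$ and let the $\theta_j$ be independent uniform angles. Then $\rho_1(\theta_1)\cdots\rho_J(\theta_J)x$ is uniform. The squared norm of its image under $M$ has degree at most $2q$ in each angle. Applying (5) to one angle at a time proves (2) with $\Gamma=qJ\log4$.

### A.2 Sweeps on Matrix Manifolds

On the three matrix families, the Riemannian exponential is the matrix exponential on skew-symmetric matrices followed by a Riemannian submersion. Both maps are 1-Lipschitz, so $\lambda=1$.

Let $E$ consist of the first $k$ columns of the identity. Let $G_{ij}$ be the rotation through $\theta_{ij}$ in the coordinate plane $(i,j)$. It acts on exterior powers with frequencies in $\{0,\pm1\}$, so $q=1$. For $i\le k'=\min\{k,n-1\}$, put $Q_i=G_{i,i+1}\cdots G_{i,n}$.

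Taking spherical coordinates of successive columns writes every frame as
$$Y=Q_1\cdots Q_{k'}E,$$
with $|\theta_{i,i+1}|\le\pi$ and all other angles in $[-\pi/2,\pi/2]$. There are at most $nk$ rotations, and each costs $\mathcal O(k)$ operations on an $n\times k$ matrix. The same factorization supplies $\kappa_x$.

For $l\le k'$, we claim that the leading $l\times l$ minor of $Y$ is

$$D_l=\prod_{i\le l<j}\cos\theta_{ij}.\tag{6}$$

Only $Q_1,\dots,Q_l$ affect this minor. Write $Q_i=Q_i'S_i$, where $S_i$ contains the factors with $j>l$. Each $Q_i'$ commutes with $S_1,\dots,S_{i-1}$. Thus all the $Q_i'$ move to the left, where they leave the minor unchanged. The leading block of $S_1\cdots S_l$ is upper triangular, with diagonal entries $\prod_{j>l}\cos\theta_{ij}$. This proves (6).

Let $s$ be the canonical distance from $E$ to $Y$. The wedge product of the first $l$ columns is a 1-Lipschitz map into the unit sphere. If $s<\pi/2$, it follows that $D_l\ge\cos s>0$. All factors in (6) other than $\cos\theta_{l,l+1}$ are nonnegative by construction, so every factor is at least $\cos s$. Hence all angles satisfy $|\theta_{ij}|\le s$. If $s\ge\pi/2$, then $|\theta_{ij}|\le\pi\le2s$.

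On $\mathrm{St}(k,n)$ and $SO(n)$, we have $s=\sqrt2\,d(E,Y)$. On $\mathrm{Gr}(k,n)$, a horizontal lift gives a frame with $s\le d(o,y)$. Therefore $c_0=3$ suffices.

### A.3 The Constant Γ

*Grassmann manifolds.* Let $M\in GL(n)$ have singular values $\sigma_1\ge\dots\ge\sigma_n$, and let $V$ contain its first $k$ right singular vectors. For the action on $\wedge^k\mathbb R^n$,
$$\max_y|My|=\sigma_1\cdots\sigma_k,\qquad|Mx|\ge\sigma_1\cdots\sigma_k\,|\det(V^\top X)|.$$

Generate $X$ by orthonormalizing a Gaussian matrix, and let $Z_j$ be chi-squared with $j$ degrees of freedom. Gram–Schmidt gives
$$\mathbb E\log\det(V^\top X)^2=\sum_{j=1}^k\big(\mathbb E\log Z_j-\mathbb E\log Z_{n-k+j}\big).$$
By concavity, $\log j+\mathbb E\log Z_1\le\mathbb E\log Z_j\le\log j$, and $\mathbb E\log Z_1>-1.28$. Since $k!\ge(k/e)^k$, the sum is at least $-k\log(10n/k)$. This gives the stated $\Gamma$.

*Stiefel manifolds and rotation groups.* Here $M\in O(n,k)$. Its bottom block row $(S^\top,C)$ satisfies $CC^\top=I+S^\top S$. The two blocks of $M\binom YI$ have the same Gram matrix, so
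$$|Mx|=|\det(C+S^\top Y)|=|\det C|\det(I+Z^\top Y),$$
where $Z^\top=C^{-1}S^\top$ and $\|Z\|<1$.

Write $Z=U\operatorname{diag}(z)V^\top$. The last determinant is affine in each $z_i$. It is therefore a convex combination of the functions $\det(I+Z_s^\top Y)$, where $Z_s=U\operatorname{diag}(s)V^\top$ and $s\in\{\pm1\}^k$. These functions take values in $[0,2^k]$.

When $k=n$, the terms with $\det Z_s=-1$ vanish on $SO(n)$, and we discard them. Each remaining term has the law of $\det(I+E^\top Y)$. By concavity of the logarithm,
$$\max_y\log|My|-\mathbb E\log|Mx|\le k\log2-\mathbb E\log\det(I+E^\top Y).$$

The last determinant factorizes, as in Bourgade et al. (2008). If $(c,w)$ is the first column of $Y$, then almost surely
$$Y=\begin{pmatrix}c&-w^\top\\w&I-ww^\top/(1+c)\end{pmatrix}\begin{pmatrix}1&0\\0&Y'\end{pmatrix},$$
where $Y'$ is uniform with both dimensions reduced by one. A Schur complement gives
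$$\det(I+E^\top Y)=(1+c)\det(I+E'^\top Y').$$

On a sphere of positive dimension, $c=\varrho\cos\varphi$ with $\varrho\in[0,1]$ and an independent uniform angle $\varphi$. Hence
$$\mathbb E\log(1+c)=\mathbb E\log\frac{1+\sqrt{1-\varrho^2}}2\ge-\log2.$$
The final factor for $SO(1)$ equals $2$. Induction gives $\Gamma=2k\log2$. ■

## Appendix B. Two Averaging Inequalities

### B.1 Proof of Lemma 8

Write $\zeta=C_1C_2$ with independent standard Cauchy variables. By (5), part (i) follows if, for $|w|<1$ and $|\theta|\le\delta$,

$$\mathbb E\log|1-we^{i\delta\zeta}|\ge\log|1-we^{i\theta}|-\ell(\delta).\tag{7}$$

Condition on $C_1$ and put $s=\delta|C_1|$. Expand the logarithm in its power series and use $\mathbb Ee^{ijsC_2}=e^{-js}$ for $j\ge1$. This gives
$$\mathbb E\big[\log|1-we^{i\delta\zeta}|\,\big|\,C_1\big]=\log|1-we^{-s}|.$$

Put $h=|1-w|\in(0,2)$. We claim that

$$|1-we^{-s}|^2\ge(1-e^{-s})^2+e^{-s}h^2\ge\frac{s^2+h^2}{(1+s)^2}.\tag{8}$$

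In the first inequality, the difference of the two sides is $e^{-s}(1-e^{-s})(1-|w|^2)\ge0$.

For $s\le2$, the second inequality holds term by term, since $1-e^{-s}\ge s/(1+s)$ and $e^s\le(1+s)^2$. For $s\ge2$, both sides are affine in $h^2$, so it suffices to check $h=0$ and $h=2$. The case $h=0$ is again $1-e^{-s}\ge s/(1+s)$. At $h=2$, the left side is $(1+e^{-s})^2\ge1$ and the right side is at most one. This proves (8).

The Poisson formula gives $\frac12\mathbb E\log(h^2+\delta^2C_1^2)=\log(h+\delta)$. Therefore
$$\mathbb E\log|1-we^{i\delta\zeta}|\ge\log(h+\delta)-\mathbb E\log(1+\delta|C_1|).$$
Now $|1-we^{i\theta}|\le h+\delta$, and
$$\mathbb E\log(1+\delta|C_1|)\le\int_0^\infty\frac{\delta}{1+\delta t}\min\{1,1/t\}\,dt\le\ell(\delta).$$
This proves (7), and hence (i).

For (ii), use (3) to write $y=\chi_x(\theta)$ with all $|\theta_j|\le\delta$. In each coordinate separately, $|M\chi_x(\cdot)|^2$ is a positive trigonometric polynomial of degree at most $2q$. Replace $\theta_j$ by $\delta\zeta_j$, one coordinate at a time. By (i), each replacement lowers the expectation of $\log|M\chi_x(\cdot)|$ by at most $2q\ell(\delta)$. ■

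### B.2 Averaging over the Step Size

Put $M(z)=e^{zH_T}\cdots e^{zH_1}$.

**Lemma 11** *If $\eta\sim\mathcal A(\eta_0)$, then for every $x^\star\in\mathcal M$,*
$$\mathbb E\Big[\frac{\log|M(\eta)x^\star|}\eta\Big]\ge-2\sum_{t=1}^T\mathbf f_t(x^\star).$$

**Proof** Let $S=\sum_t\|H_t\|$. Using the Hermitian norm on the complexification of $W$, define
$$u(z)=\log|M(z)x^\star|-S\operatorname{Re}z.$$
This function is continuous and subharmonic, and it is nonpositive for $\operatorname{Re}z\ge0$. Moreover $u(0)=0$, and its derivative at zero along the real axis is $u'(0)=-2\sum_t\mathbf f_t(x^\star)-S$.

Put $b=1/\eta_0$. The map $z(w)=(w^2+b^2)^{-1/2}$ sends the right half-plane holomorphically into itself. Thus $v=u\circ z$ is subharmonic and nonpositive there. It extends continuously to the points $iy$ with $|y|<b$. Poisson majorization, with the upper bound zero on the rest of the boundary, gives for $w>0$
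$$w\,v(w)\le\frac1\pi\int_{-b}^b\frac{w^2}{w^2+y^2}\,u\big((b^2-y^2)^{-1/2}\big)\,dy.$$

Let $w\to\infty$. The left side tends to $u'(0)$. Monotone convergence and the substitution $y=b\cos\vartheta$ show that the right side tends to $\mathbb E[u(\eta)/\eta]$. Adding $S$ to both sides completes the proof. ■

We also record two bounds. For $s\ge\eta_0$, we have $\mathbb P(\eta>s)=\frac2\pi\arcsin(\eta_0/s)$. Consequently, for every $s>0$,

$$\mathbb P(\eta>s)\le\frac{\eta_0}s,\qquad\mathbb E[\eta\mathbf 1_{\eta\le s}]\le\eta_0\Big(1+\log^+\frac s{\eta_0}\Big).\tag{9}$$

## Appendix C. Proofs of Theorems 4 and 9

Both theorems follow from one comparison with the exact flows $\Phi_t^s$ of the losses.

**Lemma 12** *Suppose Assumptions 1 and 2 hold, with $|\nabla\mathbf f_t|\le L$ and $\max\mathbf f_t-\min\mathbf f_t\le F$. Let $\eta\sim\mathcal A(\eta_0)$, and let $x_1$ be uniform and independent of $\eta$. Suppose that, whenever $\eta\le\bar\eta$, the iterates satisfy*

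$$\mathbb E\big[\log|Mx_{t+1}|\,\big|\,\eta\big]\ge\mathbb E\big[\log|M\Phi_t^\eta(x_t)|\,\big|\,\eta\big]-\Delta(\eta)\tag{10}$$

*for every $t$ and every invertible $M$. Then*
$$\mathbb E[\mathsf{Reg}(T)]\le\frac\Gamma{2\eta_0}+\frac T2\,\mathbb E\Big[\Big(\eta L^2+\frac{\Delta(\eta)}\eta\Big)\mathbf 1_{\eta\le\bar\eta}\Big]+\frac{TF\eta_0}{\bar\eta}.$$

**Proof** Let $x^\star$ minimize the total loss, and condition on $\eta$. Define
$$V_t(x)=\log|e^{\eta H_T}\cdots e^{\eta H_t}x|,\qquad V_{T+1}=0.$$
These functions are deterministic given $\eta$, because the losses are oblivious. By (1) and $\mathbf f_t(\Phi_t^sx)\ge\mathbf f_t(x)-sL^2$,
$$V_t(x)=\log|e^{\eta H_t}x|+V_{t+1}(\Phi_t^\eta x)\le-2\eta\mathbf f_t(x)+\eta^2L^2+V_{t+1}(\Phi_t^\eta x).$$

Suppose first that $\eta\le\bar\eta$. Apply (10) to $V_{t+1}$, sum over $t$, and use (2) for $V_1(x_1)$. This gives
$$\sum_t\mathbb E[\mathbf f_t(x_t)\mid\eta]\le-\frac{V_1(x^\star)}{2\eta}+\frac\Gamma{2\eta}+\frac T2\Big(\eta L^2+\frac{\Delta(\eta)}\eta\Big).$$

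For any $\eta$, identity (1) gives $-V_1(x^\star)/(2\eta)\ge\sum_t\min\mathbf f_t$. Hence, whatever the learner does when $\eta>\bar\eta$,
$$\sum_t\mathbf f_t(x_t)\le-\frac{V_1(x^\star)}{2\eta}+TF.$$

Average over $\eta$. By Lemma 11, the term $-V_1(x^\star)/(2\eta)$ common to both cases has expectation at most $\sum_t\mathbf f_t(x^\star)$. The claim follows from $\eta\ge\eta_0$ and (9). ■

### C.1 Proof of Theorem 4

Fix $\eta\le1$ and the current point $x_t$. If the gradient vanishes, neither the algorithm nor the flow moves, and (10) is immediate. Otherwise both move along one circle $\rho(\cdot)x_t$, where $\rho$ is a plane rotation of $\mathbb R^n$.

For PCA, the plane is spanned by the projections of $a_t$ onto the current subspace and onto its orthogonal complement. The map $e^{sa_ta_t^\top}$ preserves this plane and fixes its orthogonal complement. Along the flow, the angle $\varphi$ between $a_t$ and the subspace satisfies
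$$\dot\varphi=-|a_t|^2\sin\varphi\cos\varphi.$$

For rotations, the flow is $\dot Y=\big(b_t(Ya_t)^\top-(Ya_t)b_t^\top\big)Y$. It rotates the plane spanned by $Ya_t$ and $b_t$. The angle between these two vectors satisfies
$$\dot\varphi=-|a_t||b_t|\sin\varphi.$$

In both cases the angular speed $\omega(s)=|\dot\varphi(s)|$ satisfies $\omega\le1$ and $|\dot\omega|\le\omega$. Put $\omega_0=\omega(0)$. Then $\Phi_t^\eta(x_t)=\rho(\omega_0\eta+\theta)x_t$, where
$$|\theta|\le\omega_0(e^\eta-1-\eta)\le\omega_0\eta^2.$$

The circle is a geodesic, so the algorithm moves to
$$x_{t+1}=\rho(\omega_0\eta+\omega_0\eta^2\zeta_t)x_t.$$
Apply Lemma 8(i) to $p(\cdot)=|M\rho(\omega_0\eta+\cdot)x_t|^2$, which has degree at most two, with $\delta=\omega_0\eta^2$. This proves (10) with $\bar\eta=1$ and $\Delta(\eta)=2\ell(\eta^2)$.

We may take $L=F=1$. Since $\eta\ge\eta_0$ and $1/\eta_0\le\sqrt T\log T$, we have $\Delta(\eta)/\eta=\mathcal O(\eta\log T)$. Lemma 12 and (9) give
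$$\mathbb E[\mathsf{Reg}(T)]=\mathcal O\big(\Gamma/\eta_0+T\eta_0\log^2T\big)=\mathcal O\big(\sqrt{\Gamma T}\log T\big).$$
Lemma 3 supplies the values of $\Gamma$. ■

### C.2 Proof of Theorem 9

Take $\bar\eta=1/(2L)$ and fix $\eta\le\bar\eta$. Then $\alpha=\eta$ and $|\eta\mathbf g_t|\le1$.

We first compare the geodesic step with the flow. The curve $\gamma(s)=\Phi_t^s(x_t)$ has speed at most $L$ and covariant acceleration at most $L^2$. The curve
$$c(s)=\exp_{\gamma(s)}\big((\eta-s)\dot\gamma(s)\big),\qquad0\le s\le\eta,$$
joins $\exp_{x_t}(-\eta\nabla\mathbf f_t(x_t))$ to $\Phi_t^\eta(x_t)$. In its derivative, the motion of the base point cancels the shortening of the geodesic. What remains is
$$\dot c(s)=(d\exp_{\gamma(s)})_{(\eta-s)\dot\gamma(s)}\big[(\eta-s)\nabla_{\dot\gamma}\dot\gamma\big].$$
Thus $c$ has length at most $\lambda\eta^2L^2/2$.

Adding the retraction error and the gradient error gives
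$$d\big(\tilde x_{t+1},\Phi_t^\eta(x_t)\big)\le4\beta\eta^2L^2+\lambda\eta\varepsilon+\tfrac12\lambda\eta^2L^2\le\delta/c_0.$$

The vector $\zeta_t$ is independent of everything that determines these two points. Lemma 8(ii) therefore proves (10) with $\Delta(\eta)=2qJ\ell(\delta)$. Since $\delta\ge(\eta_0L)^2$ and $1/(\eta_0L)\le\sqrt{mT}\log(mT)$,
$$\Delta(\eta)/\eta=\mathcal O\big(m(\varepsilon+\eta L^2)\log(mT)\big).$$

Each circle in the sweep moves points at speed at most $q$, and angles of size at most $\pi$ suffice. Hence $\operatorname{diam}\mathcal M\le\pi qJ\le\pi m$, and we may take $F=\pi mL$. Lemma 12 and (9) give
$$\mathbb E[\mathsf{Reg}(T)]=\mathcal O\Big(\frac\Gamma{\eta_0}+mL^2T\eta_0\log^2(mT)+m\varepsilon T\log(mT)\Big).$$
Substituting $\eta_0$ completes the proof. ■

## Appendix D. Proof of Theorem 10

The estimator $\mathbf g_t$ depends on the iterate, so it is not the gradient of an oblivious loss. We show that it has almost the same law as such a gradient.

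**Step 1: Gaussian losses.** Represent a loss by its matrix. Use the Euclidean norm $|\phi|_*=\|A\|_F/\sqrt2$ on $\mathrm{Gr}(k,n)$ and $|\phi|_*=\|B\|_F$ on $SO(n)$. Let $\mu$ be the standard Gaussian measure for this norm. Note that $|\phi(y)|\le\sqrt k\,|\phi|_*$.

In an adapted orthonormal basis, the coordinates of $-\nabla\phi(y)$ are the entries $A_{ji}$ with $i\le k<j$, or the numbers $(B_{ji}-B_{ij})/\sqrt2$ with $i<j$. Thus $\phi\mapsto\nabla\phi(y)$ is an orthogonal projection followed by an isometry onto $T_y\mathcal M$. Under $\mu$, the gradient $\nabla\phi(y)$ is standard Gaussian, and

$$\mathbb E\big[\langle\mathbf f_t,\phi\rangle_*\,\big|\,\nabla\phi(y)=v\big]=\langle\nabla\mathbf f_t(y),v\rangle.\tag{11}$$

On a Grassmann manifold, $|\nabla\phi|\le\sqrt k\|A\|$ and $\|\nabla^2\phi\|\le2\|A\|$. The same bounds hold on $SO(n)$ with $\|B\|$. Indeed, the ambient gradient is tangent to $SO(n)$, so the intrinsic Hessian is the restriction of the ambient one.

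The Gaussian matrix has operator norm $\mathcal O(\sqrt n+\sqrt{\log T})$ with probability at least $1-T^{-4}$. For large $C_0$, the symmetric set
$$\mathcal E_t=\{\phi:\ \phi\text{ is }L\text{-regular and }|\langle\mathbf f_t,\phi\rangle_*|\le\Lambda\}$$
therefore satisfies $\mu(\mathcal E_t^c)\le2T^{-4}$.

**Step 2: Surrogate losses.** Put $\tau=r/\sqrt k$ for one-point feedback and $\tau=1/\Lambda$ for two-point feedback. In both cases $\tau\le1/\Lambda$.

Draw independent losses $\phi_1,\dots,\phi_T$. The law of $\phi_t$ has density $(1+\tau\langle\mathbf f_t,\phi\rangle_*)\mathbf 1_{\mathcal E_t}$ with respect to $\mu$, with the remaining mass at zero. Every $\phi_t$ is $L$-regular. Symmetry of $\mathcal E_t$ and Cauchy–Schwarz give

$$|\mathbb E\phi_t-\tau\mathbf f_t|_*=\mathcal O(\tau T^{-2}).\tag{12}$$

Let $y_t'$ be the iterates of Algorithm 2 with the exact gradients of these losses. The sequence $(\phi_t)$ is oblivious, and $\phi_t$ is independent of $y_t'$. Let $x^\star$ minimize $\sum_t\mathbf f_t$. Theorem 9 and (12) give

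$$\mathbb E\sum_t\big(\mathbf f_t(y_t')-\mathbf f_t(x^\star)\big)\le\tilde{\mathcal O}\big(nk^{3/2}\sqrt T/\tau\big).\tag{13}$$

**Step 3: Coupling.** Fix a current point $y$, and let $h(v)$ be the value of $h_t$ when $v_t=v$. Relative to the standard Gaussian on $T_y\mathcal M$, the density of $\mathbf g_t$ at $0<|v|\le L$ is $1+\frac12(h(v)-h(-v))$. By (4), this equals
$$1+\tau\langle\nabla\mathbf f_t(y),v\rangle\tag{14}$$
whenever $|\langle\nabla\mathbf f_t(y),v\rangle|\le\Lambda$. The excluded vectors have Gaussian measure $\mathcal O(T^{-4})$.

By (11), expression (14) is also the density of the image of the signed measure $(1+\tau\langle\mathbf f_t,\cdot\rangle_*)\mu$ under $\phi\mapsto\nabla\phi(y)$. Applying Cauchy–Schwarz on the exceptional sets shows that the laws of $\mathbf g_t$ and $\nabla\phi_t(y)$ are within $\mathcal O(T^{-2})$ in total variation, uniformly in $y$.

We can thus couple the two runs so that $y_t=y_t'$ for all $t$, except with probability $\mathcal O(1/T)$. Since $|\mathbf f_t|\le\sqrt k$, replacing $y_t'$ by $y_t$ in (13) costs $\mathcal O(\sqrt k)$.

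**Step 4: Exploration.** The vector $\psi(rv_t)$ is symmetric and $\|\nabla^2\mathbf f_t\|\le2$. Taylor's formula along geodesics gives
$$\mathbb E\big[\mathbf f_t(x_t^\pm)-\mathbf f_t(y_t)\big]\le\mathbb E|\psi(rv_t)|^2\le4r^2nk.$$
Altogether,
$$\mathbb E[\mathsf{Reg}(T)]\le\tilde{\mathcal O}\big(nk^{3/2}\sqrt T/\tau\big)+4r^2nkT.$$
Substituting the two choices of $r$ and $\tau$ proves both bounds. The memory bound follows from Lemma 3. ■

## Appendix E. Proof of Proposition 5

Let $o$ be the span of $E$, or the identity of $SO(n)$. Its stabilizer acts on $T_o\mathcal M$ as $O(k)\times O(n-k)$ acts on $(n-k)\times k$ matrices, or as $O(n)$ acts on skew-symmetric matrices by conjugation. Both actions are irreducible and fix no nonzero vector. Hence every smooth function invariant under the stabilizer has zero gradient and a scalar Hessian at $o$.

One such function is the linear loss $\mathbf f_o$ with $A=EE^\top$, or with $B=I$. Its Hessian at $o$ is positive definite.

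Let $\mathcal V'$ be the orthogonal complement of $\mathcal F$ in $\mathcal V$ for the $L^2$ inner product. It is nonzero and invariant. Let $h\in\mathcal V'$ represent evaluation at $o$ on $\mathcal V'$. Then $h$ is invariant under the stabilizer, and transitivity gives $h\ne0$.

Choose constants $c,c'$ so that $\tilde h=h-c\,\mathbf f_o-c'$ has zero value, gradient and Hessian at $o$. Since $h\notin\mathcal F$, the function $\tilde h$ is not identically zero. After a change of sign, it is negative at some point. For small $s>0$, the function $\tilde h+s\mathbf f_o\in\mathcal V$ has a nondegenerate local minimum at $o$ and takes a smaller value at that point. ■
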